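# Radiant and coradiant dualities without upper semicontinuity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Penot proved strong duality for the radiant and coradiant duals of a quasiconvex program under upper semicontinuity assumptions on the objective. In an arbitrary Banach space, we replace these assumptions by conditions that are necessary and sufficient for strong duality to hold over all closed convex feasible sets. These sets are required to omit the origin in the radiant case and to be absorbent in the coradiant case; infinite optimal values are allowed. We also characterize the objectives that have no duality gap over any such set. When the sublevel sets are evenly convex, we compute the supremum of the gaps.

**Key words** Coradiant function. Duality gap. Even convexity. Quasiconvexity. Radiant function. Separation. Weak compactness.

## 1 Introduction

A lower bound for the infimum of a function $f$ over a convex set $F$ is obtained by replacing $F$ with a half-space containing it. When the origin lies on a known side of the bounding hyperplane, one linear form describes the half-space. The search for the best bound then becomes a problem on the dual space. This idea underlies the dualities of Thach [15] and Penot [10].

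The main results of [10, Cor. 3–6] state that the best bound is exact and attained when $f$ is upper semicontinuous, or upper semicontinuous along rays in finite dimensions. They concern two cases: either $f$ is radiant and $\inf f(F)>\inf f$, or $f$ is coradiant and $F$ is absorbent. Upper semicontinuity excludes, for instance, every objective whose domain is a nonempty closed proper subset of the space. For radiant objectives it cannot be weakened if all convex feasible sets are to be covered (Proposition 13). For closed feasible sets it can, and we determine exactly how far.

Our main result, Theorem 5, holds in every Banach space. The set $F$ ranges over the closed convex sets that omit $0$ (radiant case) or are absorbent (coradiant case). The theorem characterizes the objectives for which there is never a gap, and those for which strong duality always holds. If the sublevel sets are evenly convex, it also gives the supremum of the gaps. The principal condition asks for weak compactness near the half-spaces $H$ with $\inf f(H)<\inf f(\operatorname{int}H)$. An upper semicontinuous function has no such half-space. In the radiant case a second condition governs the sublevel sets with empty interior.

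Dualities and optimality conditions based on quasiconjugates have been developed further by Suzuki [12], [13]. Suzuki and Kuroiwa [14] found a necessary and sufficient condition for surrogate duality; it bears on the constraints, whereas ours bears on the objective.

The closest earlier results are separation theorems. In finite dimensions, Klee [9] determined the convex sets that can be openly separated from every disjoint closed convex set. They are the evenly convex sets whose intersections with their supporting hyperplanes are compact. The finite dimensional radiant case of Theorem 5(b) is essentially a translation of his result. Closed convex sets that can be strongly separated from all disjoint closed convex sets were studied by Gale and Klee [6] in finite dimensions, by Ernst, Théra and Zălinescu [5] in reflexive spaces, and by Phung [11]. Ernst and Théra [4] treated ordinary separation in Hilbert spaces. The duality gap involves two nested sublevel sets, which need not be closed. Propositions 3 and 4 extend Klee's theorem to such pairs and to all Banach spaces. An example in Section 6 shows that compactness of the contact sets is no longer enough in Hilbert space.

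We use the terminology of [10]. A function $f:X\to\overline{\mathbb R}$ is *quasiconvex* if its sublevel sets $[f\le r]$ are convex. Such a function is *radiant* if $f(0)=\inf f(X)$. It is *coradiant* if $f(0)=+\infty$ and $f(tx)\le f(x)$ for all $x$ and all $t\ge1$. An intersection of open half-spaces is called *evenly convex*; closed convex sets and open convex sets are examples. A convex set $C$ is *absorbent* if for each $x$ there is $t>0$ with $tx\in C$.

## 2 A common framework

Throughout, $X\neq\{0\}$ is a real Banach space with closed unit ball $B$, the function $f:X\to\overline{\mathbb R}$ is quasiconvex, and $\mu:=\inf f(X)$. A closed half-space is a set $[x^*\ge c]$ with $x^*\in X^*\setminus\{0\}$ and $c\in\mathbb R$. The problem

$$(P)\qquad \text{minimize } f(x),\quad x\in F,$$

has the two duals

$$(D^{\overline\wedge})\quad \text{maximize } -f^\wedge(x^*),\ \ x^*\in F^\nabla,\qquad\qquad (D^{\underline\vee})\quad \text{maximize } -f^\vee(x^*),\ \ x^*\in F^\Delta,$$

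where

$$\begin{aligned}-f^\wedge(x^*)&:=\inf f([x^*\ge1]), & F^\nabla&:=\{x^*:F\subset[x^*\ge 1]\},\\ -f^\vee(x^*)&:=\inf f([x^*\le1]), & F^\Delta&:=\{x^*:F\subset[x^*\le 1]\}.\end{aligned}$$

We treat them together with the following conventions.

* In the *radiant case*, $f$ is radiant, the dual is $(D^{\overline\wedge})$ and $H(x^*):=[x^*\ge1]$. The family $\mathcal F$ consists of all nonempty closed convex sets. Those that omit $0$ are called *admissible*.
* In the *coradiant case*, the dual is $(D^{\underline\vee})$ and $H(x^*):=[x^*\le1]$. The family $\mathcal F$ consists of the closed convex absorbent sets, and all of them are admissible. By Baire's theorem they are neighborhoods of $0$. In this case we need no assumption on $f$ besides quasiconvexity.

In both cases $\mathcal H$ denotes the family of closed half-spaces belonging to $\mathcal F$.

Let $F$ be admissible, and let $\alpha$ and $\beta$ be the primal and dual values. The dual is feasible, and $\mu\le\inf f(H(x^*))\le\alpha$ for each dual feasible $x^*$. Hence $\mu\le\beta\le\alpha$. The *gap* is $\alpha-\beta$ if $\beta<\alpha$, and $0$ otherwise. *Strong duality* means that $\alpha=\beta$ and the dual supremum is attained. Unlike [10], we allow $\alpha=+\infty$. This makes no difference in the radiant case if $f<+\infty$, nor in the coradiant case if $f<+\infty$ off the origin.

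Let $S$ be a nonempty sublevel set or strict sublevel set of $f$. In the radiant case $0\in S$, and in the coradiant case $0\in\operatorname{int}F$. Therefore the closed half-spaces that contain $F$ and miss $S$ are exactly the sets $H(x^*)$ that miss $S$, with $x^*$ dual feasible. This observation underlies [10, Props. 1, 2] and will be used without further mention.

Let now $S\subset T$ be nonempty convex sets. We call the pair $(S,T)$ *separating* if each $F\in\mathcal F$ disjoint from $T$ lies in a closed half-space disjoint from $S$. We compare this property with two conditions in which no feasible set occurs.

**(H)** If $H=[x^*\ge c]\in\mathcal H$ meets $S$ and $\operatorname{int}H$ misses $T$, then every sequence $(x_n)$ in $S$ with $x^*(x_n)\to c$ has a subsequence converging weakly to a point of $T$.

**(K)** The set $T$ is evenly convex and contains $\operatorname{cl}S$. Moreover, if a closed convex set $A\subset\operatorname{cl}S$ meets $S$, then $A$ is weakly compact or $T-A$ is absorbent.

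In the coradiant case, the pair is called *tight* if (H) holds. In the radiant case, it is called *tight* if (H) holds and, when $\operatorname{int}T=\emptyset$, (K) holds too.

## 3 Criteria for separation

We begin with two lemmas. The first collects known facts; its part (c) is the usual convex series argument (see [8]).

**Lemma 1** *(a) The closure of an absorbent convex set is a neighborhood of $0$.*

*(b) If $T$ is evenly convex, then $\operatorname{int}\operatorname{cl}T=\operatorname{int}T$. For each $q\in\operatorname{cl}T\setminus\operatorname{int}T$ there is then $e\in X$ such that $q+te\notin\operatorname{cl}T$ for all $t>0$.*

*(c) Let $C$ be bounded and evenly convex, and let $F$ be closed and convex. If $0\in\operatorname{int}\operatorname{cl}(C-F)$, then $C\cap F\ne\emptyset$.*

**Proof.** Part (a) follows from Baire's theorem. Every open half-space containing $T$ contains $\operatorname{int}\operatorname{cl}T$, which gives the equality in (b). By (a), $\operatorname{cl}T-q$ is then not absorbent, which gives $e$.

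For (c), let $\delta B\subset\operatorname{cl}(C-F)$ with $\delta>0$, and put $w_0:=0$. Choose inductively $c_k\in C$ and $u_k\in F$ so that $w_k:=2w_{k-1}-(c_k-u_k)$ has norm at most $\delta/2$. Then
$$\sum_{j=1}^k2^{-j}(c_j-u_j)=-2^{-k}w_k\to0 .$$
The series $\sum_{j\ge1}2^{-j}c_j$ converges. Its sum lies in every open half-space containing $C$, hence in $C$. It also equals $\sum_{j\ge 1}2^{-j}u_j$, which lies in $F$. $\square$

For a sequence $(x_n)$ in $X$, put
$$L(x_n):=\bigcap_{m\ge1}\overline{\operatorname{co}}\{x_n:n\ge m\}.$$

**Lemma 2** *(a) If $x_n\to z$ weakly, then $L(x_n)\subset\{z\}$. If $(x_n)$ has no weakly convergent subsequence, then $L$ is empty for some subsequence.*

*(b) If $\|y_n-x_n\|\to0$, then $L(y_n)=L(x_n)$.*

*(c) Let $w$ be the limit of finite convex combinations $w_k=\lambda_{k,0}b_k+\sum_{n\ge1}\lambda_{k,n}x_n$, where $(b_k)$ is bounded. If $\lim_k\lambda_{k,n}=0$ for every $n\ge0$, then $w\in L(x_n)$.*

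**Proof.** (a) If $w\in L(x_n)$, $y^*\in X^*$ and $y^*(x_n)$ converges in $\overline{\mathbb R}$, then the limit is $y^*(w)$. This proves the first assertion.

For the second, choose countably many forms $y_j^*\in X^*$ separating the points of the separable space $\overline{\operatorname{span}}\{x_n\}$. Pass to a subsequence along which each $y_j^*(x_n)$ converges in $\overline{\mathbb R}$. Its set $L$ has at most one point. Suppose it has a point $z$. The subsequence does not converge weakly to $z$, so for some $y^*$ a further subsequence satisfies $y^*(x_n)\ge y^*(z)+1$. The set $L$ of this last subsequence is contained in $\{z\}$ and omits $z$.

(b) For $w\in L(y_n)$ and $k\ge m$, the distance from $w$ to $\overline{\operatorname{co}}\{x_n:n\ge m\}$ is at most $\sup_{n\ge k}\|y_n-x_n\|$. Let $k\to\infty$, and then exchange the two sequences.

(c) Fix $m$. Delete from $w_k$ the terms of index $n<m$ and divide by the remaining total weight. The resulting points of $\operatorname{co}\{x_n:n\ge m\}$ still converge to $w$. $\square$

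Necessity comes first. Pushing a maximizing sequence across a hyperplane is a known device for strong separation; see, for example, the proof of [11, Thm 9]. Here we also move the sequence towards a contact point, at a larger scale.

**Proposition 3** *Every separating pair $(S,T)$ satisfies (H). In the radiant case, if moreover $T$ is evenly convex with empty interior, the pair satisfies (K).*

**Proof.** We use the same obstruction three times. Let $p\in S$, $x_n\in\operatorname{cl}S$, $e\in X$, $t_n\in(0,1]$ and $\eta_n/t_n\to0$. Then every closed half-space containing all the points
$$y_n:=(1-t_n)x_n+t_np+\eta_ne \tag{1}$$
meets $S$. Indeed, if $y^*(y_n)\ge b$ for all $n$ and $S\subset[y^*<b]$, then
$$0<b-y^*(p)\le(\eta_n/t_n)\,y^*(e)\to0,$$
which is impossible. Since the pair is separating, *every $F\in\mathcal F$ containing a sequence of the form (1) meets $T$*.

Suppose that (H) fails for $H=[x^*\ge c]$ and $(x_n)$. Pick $p\in S\cap H$. Since $T\subset[x^*\le c]$, we have $x^*(p)=c$. By Lemma 2(a) we may assume that either $x_n\to z\notin T$ weakly, or $L(x_n)=\emptyset$. Choose $e$ with $x^*(e)=1$ and put $\eta_n:=c-x^*(x_n)+1/n$. Take $t_n:=\min(1,\sqrt{\eta_n})$ in the first alternative and $t_n:=1/2$ in the second. The points (1) satisfy
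$$x^*(y_n)\ge x^*(x_n)+\eta_n=c+1/n .$$
In the first alternative $(x_n)$ is bounded, so $\|y_n-x_n\|\to0$. In the second, $\|y_n-(x_n+p)/2\|\to0$. In both, Lemma 2 gives $L(y_n)\cap T=\emptyset$.

Choose a ball $U$ of positive radius with $\theta:=\inf x^*(U)-c>0$. In the coradiant case $0\in\operatorname{int}H$, and we center $U$ at $0$. Then $F:=\overline{\operatorname{co}}(U\cup\{y_n:n\ge1\})$ belongs to $\mathcal F$, so there is $w\in F\cap T$. Write $w=\lim w_k$, where the $w_k=\lambda_{k,0}b_k+\sum_n\lambda_{k,n}y_n$ are finite convex combinations with $b_k\in U$. Then
$$0\le\theta\lambda_{k,0}+\sum_{n\ge1}\lambda_{k,n}/n\le x^*(w_k)-c\to x^*(w)-c\le0 .$$
Lemma 2(c) yields $w\in L(y_n)$, a contradiction. Thus (H) holds.

Assume now the hypotheses of the second assertion. Let $z\in\operatorname{cl}S$, $p\in S$ and $q:=(z+p)/2$. Take $e$ as in Lemma 1(b). The compact convex set
$$F:=\{z+t(p-z)+\tau e:\ 0\le t\le1,\ t^2\le\tau\le1\}$$
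contains the sequence (1) with $x_n=z$, $t_n=1/n$ and $\eta_n=1/n^2$. So one of its points $z+t(p-z)+\tau e$ lies in $T$. Averaging this point with $z+(1-t)(p-z)\in\operatorname{cl}T$ gives $q+\tau e/2\in\operatorname{cl}T$. Hence $\tau=0$, $t=0$ and $z\in T$. This proves $\operatorname{cl}S\subset T$.

Finally, let $A\subset\operatorname{cl}S$ be closed and convex, with $p\in A\cap S$. Suppose that $A$ is not weakly compact and $T-A$ is not absorbent. Then there is $e$ such that $(A+\tau e)\cap T=\emptyset$ for all $\tau>0$. By the Eberlein–Šmulian theorem and Lemma 2(a), $A$ contains a sequence with $L(x_n)=\emptyset$. The points $y_n:=(x_n+p)/2+e/n$ have the form (1), and $L(y_n)=\emptyset$. Therefore some $w\in T$ is a limit of finite convex combinations
$$\sum_n\lambda_{k,n}y_n=a_k+\tau_ke,\qquad a_k\in A,\quad \tau_k:=\sum_n\lambda_{k,n}/n .$$
We may assume that $\tau_k\to\tau\in[0,1]$. Since $A$ is closed, $w\in A+\tau e$, so $\tau=0$. Lemma 2(c) now gives $w\in L(y_n)$, a contradiction. $\square$

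In the converse, a compact set prevents a weak\* limit of unit forms from vanishing. This device comes from the theory of compactly epi-Lipschitzian sets [3].

**Proposition 4** *Every tight pair $(S,T)$ is separating.*

**Proof.** Let $F\in\mathcal F$ miss $T$. If $S$ and $F$ are at positive distance, the Hahn–Banach theorem gives the required half-space. Otherwise, choose $x_n\in S$ and $u_n\in F$ with $v_n:=u_n-x_n\to0$. Since $F$ is weakly closed,
$$\text{no subsequence of }(x_n)\text{ converges weakly to a point of }T. \tag{2}$$

It suffices to find $x^*\ne0$ and $c\in\mathbb R$ with
$$T\subset[x^*\le c],\qquad F\subset H:=[x^*\ge c]. \tag{3}$$
Indeed, $H$ then belongs to $\mathcal H$, and $x^*(x_n)\le c\le x^*(u_n)$ gives $x^*(x_n)\to c$. By (H) and (2), $H$ misses $S$.

If $T$ or $F$ has an interior point, the Hahn–Banach theorem gives (3). We may thus suppose that we are in the radiant case and that (K) holds. The set $A:=\overline{\operatorname{co}}\{x_n:n\ge1\}$ lies in $\operatorname{cl}S\subset T$. By (2) and the Eberlein–Šmulian theorem, it is not weakly compact. So $T-A$ is absorbent.

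Put $T_m:=T\cap(x_1+mB)$. For $y\in T$, $a\in A$ and small $\lambda>0$,
$$\lambda(y-a)=\big(x_1+\lambda(y-x_1)\big)-\big(x_1+\lambda(a-x_1)\big)\in T_1-A .$$
Thus $T_1-A$ is absorbent, and $\delta B\subset\operatorname{cl}(T_1-A)$ for some $\delta>0$.

Each $T_m$ is bounded, evenly convex and disjoint from $F$. By Lemma 1(c), some point of norm at most $1/m$ lies outside $\operatorname{cl}(T_m-F)$. Separating it from that set, we obtain $x_m^*$ with
$$\|x_m^*\|=1,\qquad \sup x_m^*(T_m-F)\le1/m. \tag{4}$$
Since $y-x_n=(y-u_n)+v_n$, it follows that
$$\delta\le\sup x_m^*(T_1-A)\le 1/m+\sup_n x_m^*(v_n).$$
Choose $N\ge1$ with $\|v_n\|\le\delta/2$ for $n>N$. Then $\max_{n\le N}x_m^*(v_n)>\delta/2$ whenever $m>2/\delta$. Hence a weak\* cluster point $x^*$ of $(x_m^*)$ is nonzero. By (4), $x^*(y)\le x^*(u)$ for all $y\in T$ and $u\in F$. This gives (3). $\square$

## 4 Criteria for duality

We can now prove the main result.

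**Theorem 5** *Let $f$ be a quasiconvex function on a Banach space, and assume that $f$ is radiant in the radiant case. The following assertions hold in both cases of Section 2.*

*(a) The gap is zero for every admissible $F$ if, and only if, the pair $([f\le r],[f\le s])$ is tight for all real $r,s$ with $\mu<r<s$.*

*(b) Strong duality holds for every admissible $F$ if, and only if, the pair $([f<r],[f<r])$ is tight for all $r\in(\mu,+\infty]$.*

*(c) In the radiant case, assume also that $[f\le s]$ is evenly convex for all $s>\mu$. Then the supremum of the gaps over all admissible $F$ equals*
$$\sup\big(\{0\}\cup\{s-r:\ \mu<r<s<+\infty,\ ([f\le r],[f\le s])\text{ is not tight}\}\big).$$

**Proof.** Let $F$ be admissible and let $\beta<r<s<\alpha$. Then $r>\mu$, the set $F$ misses $[f\le s]$, and $H(x^*)$ meets $[f\le r]$ for every dual feasible $x^*$. So the pair $([f\le r],[f\le s])$ is not separating. By Proposition 4 it is not tight. This proves sufficiency in (a), and shows that no gap exceeds the supremum displayed in (c).

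Conversely, under the assumption of (c), let $\mu<r<s$ give a pair that is not tight. By Proposition 3 the pair is not separating. Hence some $F\in\mathcal F$ misses $[f\le s]$, while every closed half-space containing $F$ meets $[f\le r]$. This set is admissible, since $0\in[f\le s]$ in the radiant case. It satisfies $\alpha\ge s$ and $\beta\le r$, which proves (c).

Necessity in (a) follows from (c) once even convexity has been checked in the radiant case. Let $s>\mu$ and $f(x)>s$. The set $\{x\}$ is admissible and has dual value $f(x)>s$. So a closed half-space contains $x$ and misses $[f\le s]$. Thus $[f\le s]$ is evenly convex.

For (b), assume first that the pairs are tight, and let $F$ be admissible. If $\alpha=\mu$, every dual feasible point has value $\alpha$. If $\alpha>\mu$, apply Proposition 4 with $S=T=[f<\alpha]$. It gives a dual feasible $x^*$ with $\inf f(H(x^*))\ge\alpha$, so strong duality holds.

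Conversely, assume strong duality for all admissible sets, and let $S:=[f<r]$ with $r>\mu$. Any $F\in\mathcal F$ disjoint from $S$ is admissible and has $\alpha\ge r$. For a dual solution $x^*$, the set $H(x^*)$ contains $F$ and misses $S$. So $(S,S)$ is separating. In the radiant case, taking singletons for $F$ shows that $S$ is evenly convex. By Proposition 3 the pair is tight. $\square$

Let us see how [10, Cor. 3–6] follow, apart from the trivial case $\alpha=-\infty$.

If $f$ is upper semicontinuous, $S=[f<r]$ is open. A half-space meeting $S$ then has an interior point in $S$, so the requirements in (b) are vacuous. Moreover, replacing $F$ by its closure changes neither $\alpha$ nor the dual. In the radiant case, $\alpha>\mu$ ensures that $0\notin\operatorname{cl}F$. This gives Corollaries 3 and 5 of [10].

In finite dimensions, a radiant function that is upper semicontinuous along rays is upper semicontinuous. Indeed, $0\in\operatorname{int}S$, and each $x\in S$ has a multiple $tx\in S$ with $t>1$. This gives Corollary 4 of [10].

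Finally, consider the coradiant case with $f$ upper semicontinuous along rays. If $H\in\mathcal H$ and $x\in S\cap H$, then $tx\in S\cap\operatorname{int}H$ for $t<1$ close to $1$. So (H) is vacuous. The same contraction shows that $\inf f(F)=\inf f(\operatorname{cl}F)$ when $F$ is convex and $0\in\operatorname{int}F$. This gives Corollary 6 of [10].

The following objectives lie outside those results.

**Example.** Let $D\ne X$ be a closed convex neighborhood of $0$. Assume that whenever a nonzero form attains its maximum over $D$ at $p$, all its maximizing sequences in $D$ converge to $p$. One may take the unit ball of a locally uniformly convex norm, or the unbounded set $\{(t,y)\in\mathbb R\times\ell^2:t\ge\|y\|^2-1\}$. Let $g$ be finite, radiant and upper semicontinuous. Put $f:=g$ on $D$ and $f:=+\infty$ elsewhere. Then $f$ is not upper semicontinuous along rays.

For $r>\mu$, the set $S:=[f<r]=D\cap[g<r]$ is a neighborhood of $0$. Suppose that $H=[x^*\ge c]$ meets $S$ at $p$ and that $\operatorname{int}H$ misses $S$. Since $S$ and $D$ coincide near $p$, the point $p$ maximizes $x^*$ over $D$. So (H) holds. Strong duality therefore holds for every nonempty closed convex $F$ omitting $0$, even if $F$ misses $\operatorname{int}D$.

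The optimality conditions of [10, Section 4] extend accordingly.

**Corollary 6** *Suppose the condition in Theorem 5(b) holds, and let $F$ be admissible. A point $\bar x\in F$ solves (P) if, and only if, it minimizes $f$ over $H(x^*)$ for some dual feasible $x^*$. If $\bar x$ is not a local minimizer of $f$, any such $x^*$ satisfies $x^*(\bar x)=1$.*

**Proof.** Sufficiency follows from $F\subset H(x^*)$. For necessity, take a dual solution. If $x^*(\bar x)\ne1$, then $\bar x$ is interior to $H(x^*)$ and is a local minimizer. $\square$

## 5 Links with conjugates and compactness

We now make Theorem 5(a) more explicit. Say that $f$ is *compact at* the half-space $H=[x^*\ge c]$ if, whenever
$$\inf f(H)<r<\inf f(\operatorname{int}H), \tag{5}$$
each sequence $(x_n)$ in $[f\le r]$ with $x^*(x_n)\to c$ has a subsequence converging weakly to a point of $[f\le r]$.

**Lemma 7** *All the pairs $([f\le r],[f\le s])$ with $\mu<r<s$ satisfy (H) if, and only if, $f$ is compact at every $H\in\mathcal H$.*

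**Proof.** Suppose the pairs satisfy (H), and take $r$ and $(x_n)$ as in the definition. Condition (H) applies for every $s\in(r,\inf f(\operatorname{int}H))$. One such $s$ gives a subsequence with a weak limit $z$. Applying (H) to this subsequence for all such $s$ gives $f(z)\le r$.

Conversely, suppose $H$ meets $[f\le r]$ and $\operatorname{int}H$ misses $[f\le s]$. Then $\inf f(H)\le r<s\le\inf f(\operatorname{int}H)$. Compactness at $H$, used at a level between $r$ and $s$, gives (H). $\square$

Two further conjugates are considered in [10]:
$$f^\Delta(x^*):=-\inf f([x^*>1]),\qquad f^\nabla(x^*):=-\inf f([x^*<1]).$$
They coincide with $f^\wedge$ and $f^\vee$, respectively, under upper semicontinuity along rays [10, Prop. 16]. The next result says what is needed where they differ.

**Corollary 8** *In the coradiant case, the gap is zero for all admissible $F$ if, and only if, the following holds: whenever $-f^\vee(x^*)<r<-f^\nabla(x^*)$, each sequence $(x_n)$ in $[f\le r]$ with $x^*(x_n)\to1$ has a subsequence converging weakly to a point of $[f\le r]$.*

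*In the radiant case, if $f$ is upper semicontinuous at the point $0$, the same equivalence holds with $f^\wedge,f^\Delta$ in place of $f^\vee,f^\nabla$.*

**Proof.** The first assertion combines Theorem 5(a) and Lemma 7. In the second, $0\in\operatorname{int}[f\le s]$ for all $s>\mu$, so (K) is never required. Moreover, $\inf f(\operatorname{int}H)=\mu$ whenever $0\in H$. Thus (5) can occur only for half-spaces of the form $[x^*\ge1]$. $\square$

In reflexive spaces, (K) simplifies. We use the Bessaga–Pełczyński selection principle [2]: every normalized weakly null sequence in a Banach space has a subsequence which is a Schauder basis of its closed span. The coefficient forms of a normalized Schauder basis are uniformly bounded.

**Lemma 9** *Let $X$ be reflexive. If $(S,T)$ satisfies (K), $0\in S$ and $\operatorname{int}T=\emptyset$, then $S$ is bounded.*

**Proof.** We first show that, for each finite set $E\subset\operatorname{cl}S$ and each $\eta>0$, there is $x^*$ with
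$$\|x^*\|=1,\qquad\sup x^*(T)\le\eta,\qquad |x^*(y)|\le\eta\quad(y\in E). \tag{6}$$
We may assume $0\in E$. Let $N$ be the cardinality of $E$ and $q$ its barycenter. By Lemma 1(b), some point within distance $\eta/N$ of $q$ lies outside $\operatorname{cl}T$. Separation gives a unit form with $\sigma:=\sup x^*(T)\le x^*(q)+\eta/N$. The numbers $\sigma-x^*(y)$, $y\in E$, are nonnegative and have sum at most $\eta$. One of them is $\sigma$, and (6) follows.

Suppose that $x_n\in S$ and $1\le\|x_n\|\to\infty$. We may assume that the points $e_n:=x_n/\|x_n\|\in S$ converge weakly to some $w$. We construct a closed subspace $Y$ and unit forms $x_k^*$ such that
$$Y\cap\operatorname{cl}S\text{ is unbounded},\qquad \sup x_k^*(T)\to0,\qquad \|x_k^*|_Y\|\to0. \tag{7}$$

If $w\ne0$, then $\mathbb R_+w\subset\operatorname{cl}S$, since $te_n\in S$ for fixed $t\ge0$ and large $n$. Take $Y:=\mathbb Rw$ and apply (6) with $E=\{w\}$ and $\eta=1/k$.

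If $w=0$, we may assume that $(e_n)$ is a basic sequence whose coefficient forms have norm at most $\kappa$. Put $n_1:=1$. Given $n_1,\dots,n_k$, choose $x_k^*$ by (6) with $E=\{e_{n_1},\dots,e_{n_k}\}$ and $\eta=k^{-2}$. Then choose $n_{k+1}>n_k$ with $|x_i^*(e_{n_{k+1}})|\le2^{-k-1}$ for all $i\le k$. The closed span $Y$ of $(e_{n_k})$ contains all the $x_{n_k}$, and $\|x_k^*|_Y\|\le\kappa(k^{-1}+2^{-k})$. So (7) holds again.

Put $A:=Y\cap\operatorname{cl}S$. By (K), $T-A$ is absorbent. Since $0\in T\cap A$, so is $T-(A\cap B)$. Lemma 1(a) gives $\delta>0$ such that $\delta\le\sup x_k^*(T)+\|x_k^*|_Y\|$ for all $k$. This contradicts (7). $\square$

Put $\rho:=\inf\{s\in\mathbb R:\operatorname{int}[f\le s]\ne\emptyset\}$, with $\inf\emptyset=+\infty$.

**Corollary 10** *Let $f$ be radiant. Suppose that $f$ is compact at every closed half-space and that $[f\le r]$ is weakly compact for every $r<\rho$. Then $(D^{\overline\wedge})$ has zero gap for all admissible $F$. If $X$ is reflexive, the converse holds.*

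**Proof.** Assume the two conditions, and suppose $\beta<\alpha$ for an admissible $F$. If $\beta<\rho$, pick $r\in(\beta,\min(\alpha,\rho))$. The weakly compact set $[f\le r]$ is strongly separated from $F$, so $\beta\ge r$, a contradiction. If $\beta\ge\rho$, pick $\beta<r<s<\alpha$. The corresponding pair is tight by Lemma 7, and Proposition 4 again gives $\beta\ge r$.

Conversely, Theorem 5(a) and Lemma 7 give compactness at every closed half-space. They also give (K) whenever $\mu<r<s<\rho$. Letting $s$ decrease to $r$ shows that $[f\le r]$ is closed. It is bounded by Lemma 9, hence weakly compact. The remaining sublevel sets below $\rho$ are empty or are intersections of these. $\square$

**Corollary 11** *Let $X$ be finite dimensional and let $f$ be radiant. Then $(D^{\overline\wedge})$ has zero gap for all admissible $F$ if, and only if, the sets $[f\le r]$, $r>\mu$, are evenly convex and $H\cap[f\le r]$ is compact whenever a closed half-space $H$ and a level $r$ satisfy (5).*

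**Proof.** Necessity follows from Corollary 10 and the proof of Theorem 5(a).

For sufficiency, let $H=[x^*\ge c]$ and $r$ satisfy (5), and pick $p\in K:=H\cap[f\le r]$. If $z\in H\cap\operatorname{cl}[f\le r]$, even convexity gives $[p,z)\subset K$, so $z\in K$. Thus $H\cap\operatorname{cl}[f\le r]=K$.

Let $x_n\in[f\le r]$ with $x^*(x_n)\to c$. If $\|x_n\|\to\infty$ along a subsequence, a limit direction $w$ of $x_n-p$ satisfies $p+\mathbb R_+w\subset H\cap\operatorname{cl}[f\le r]=K$, which is impossible. So $(x_n)$ is bounded, and its cluster points lie in $K$. Hence $f$ is compact at $H$.

If $\mu<r<s<\rho$, then $[f\le s]$ lies in a hyperplane. A half-space bounded by this hyperplane contains $[f\le r]$ and satisfies (5). So $[f\le r]$ is compact. Taking intersections covers the lower levels, and Corollary 10 applies. $\square$

Call a function *coercive* if its sublevel sets are bounded.

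**Corollary 12** *Let $X$ be reflexive, and let $f$ be a proper lower semicontinuous convex function minimized at $0$. Then $(D^{\overline\wedge})$ has zero gap for all admissible $F$, including those with $\alpha=+\infty$, if, and only if, one of the following holds:*

*(a) $f$ is coercive;*

*(b) $\operatorname{dom}f$ has an interior point, and $f-x^*$ is coercive for each nonzero $x^*$ attaining its supremum over $\operatorname{dom}f$.*

**Proof.** If $\operatorname{int}H$ meets $\operatorname{dom}f$, convexity along segments gives $\inf f(H)=\inf f(\operatorname{int}H)$. So (5) occurs only for $H=[x^*\ge c]$ with $c=\max x^*(\operatorname{dom}f)$, and then $\inf f(\operatorname{int}H)=+\infty$. Compactness at such an $H$ means that every sequence with $\sup_n f(x_n)<+\infty$ and $x^*(x_n)\to c$ is bounded.

This holds if $h:=f+c-x^*$ is coercive. Conversely, suppose $\|x_n\|\to\infty$ with $h(x_n)$ bounded above. Both $f(x_n)$ and $c-x^*(x_n)$ are bounded below, so both are bounded. For $p\in H\cap\operatorname{dom}f$, the points $p+\|x_n\|^{-1/2}(x_n-p)$ then violate compactness at $H$. Thus compactness at $H$ is equivalent to coercivity of $f-x^*$. Since $h\ge f$, it holds under (a).

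If $\operatorname{int}\operatorname{dom}f=\emptyset$, then $\rho=+\infty$, and the second condition of Corollary 10 is (a). Otherwise $f$ is continuous on $\operatorname{int}\operatorname{dom}f$, where its infimum is $\mu$, so $\rho=\mu$. The result follows from Corollary 10. $\square$

## 6 Some variants

We close by examining possible changes in the statements. First, the closedness of the feasible sets is what makes it possible to go beyond [10, Cor. 3].

**Proposition 13** *Let $f$ be radiant. Then $(D^{\overline\wedge})$ has zero gap for every nonempty convex set $F$ with $\alpha>\mu$ if, and only if, $f$ is upper semicontinuous.*

**Proof.** Sufficiency is [10, Cor. 3]. For necessity, singletons show as before that $[f\le s]$ is evenly convex for $s>\mu$. If $f$ is not upper semicontinuous at $p$, there is a real $s>f(p)$ with $p\notin\operatorname{int}[f\le s]$. By Lemma 1(b), some segment $F:=p+(0,1]e$ misses $[f\le s]$. Every $x^*\in F^\nabla$ satisfies $x^*(p)\ge1$. Hence $\beta\le f(p)<s\le\alpha$, and $\alpha>\mu$. $\square$

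Next, the conditions in parts (a) and (b) of Theorem 5 are different.

**Example.** On $\mathbb R^2$, let $f(x):=|x_1|$ on $[-1,1]^2$ and $f:=+\infty$ elsewhere. By Corollary 11 there is never a gap. However, (H) fails for $S=T=[f<1]$, as shown by $H=[x_2\ge1]$ and the points $(1-1/n,1)$. So the dual supremum is not attained for some admissible $F$.

Corollary 11 does not extend to Hilbert spaces.

**Example.** In $\mathbb R\times\ell^2$, let $D:=\{(t,y):t\ge\sum_n y_n^2/n^2-1\}$. Put $f:=0$ on $D$ and $f:=1$ elsewhere. This function is radiant, lower semicontinuous, and continuous at $0$. Relation (5) occurs only for half-spaces that touch $D$, and by strict convexity each of them meets $D$ in a single point. Yet, with $(e_n)$ the unit vectors, the unbounded sequence $(1/n-1,\sqrt n\,e_n)$ in $D$ shows that $f$ is not compact at $[t\le-1]$. Hence some admissible $F$ has gap $1$.

Finally, reflexivity cannot be omitted from the converse in Corollary 10. Thus (K) cannot be replaced by weak compactness in Theorem 5.

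**Example.** Let $J$ be James's space of null sequences of finite quadratic variation, normed so that $|x(n)|\le\|x\|$. We use the following classical facts ([7]; see also [1, Section 3.4]). The unit vectors $e_n$ form a basis, and the sums $e_1+\dots+e_n$ are bounded. If a bounded sequence in $J$ converges coordinatewise to $z$, then $\lim_nz(n)$ exists. If this limit is $0$, then $z\in J$ and the convergence is weak, because the basis is shrinking.

Put
$$f(x):=\max\Big(\|x\|,\ \sup_n\big(-n\,x(n)\big)\Big).$$
This function is radiant, convex and lower semicontinuous. For $s>0$,
$$[f\le s]=\{x\in sB:\ x(n)\ge-s/n\text{ for all }n\}.$$
This set has empty interior, since $x-\varepsilon e_n$ lies outside it for fixed $x$, fixed $\varepsilon>0$ and large $n$. It is not weakly compact, since it contains a fixed positive multiple of every $e_1+\dots+e_n$.

Nevertheless there is never a gap. The domain of $f$ is dense, so (5) never occurs, and (H) holds by Lemma 7. To check (K), let $0<r<s$, and let $A\subset[f\le r]$ be closed, convex and not weakly compact. Then $A$ contains a sequence $(a_k)$ with no weakly convergent subsequence that converges coordinatewise to some $z$. The limit $\ell:=\lim_n z(n)$ is nonzero. Since $z(n)\ge-r/n$, we have $\ell>0$.

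Choose $N\ge1$ with $z(n)>\ell/2$ for $n>N$, and put $\delta:=\min(\ell/2,(s-r)/N)$. Let $v\in\delta B$ have finite support. Then $\|a_k+v\|\le s$, and $(a_k+v)(n)\ge-s/n$ for $n\le N$. For large $k$ we also have $(a_k+v)(n)\ge0$ at all $n>N$ in the support of $v$. The other coordinates of $a_k$ are unchanged. So $a_k+v\in[f\le s]$ for large $k$.

Thus $\delta B\subset\operatorname{cl}([f\le s]-A)$. For any $v$ with $\|v\|<\delta$, Lemma 1(c) applied to $[f\le s]$ and $A+v$ gives $v\in[f\le s]-A$. So this difference is absorbent, (K) holds, and Theorem 5(a) applies.

## References

[1] F. Albiac and N.J. Kalton, *Topics in Banach Space Theory*, Springer, New York (2006).

[2] C. Bessaga and A. Pełczyński, On bases and unconditional convergence of series in Banach spaces, Studia Math. 17 (1958), 151–164.

[3] J. Borwein, Y. Lucet and B. Mordukhovich, Compactly epi-Lipschitzian convex sets and functions in normed spaces, J. Convex Anal. 7 (2000), 375–393.

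[4] E. Ernst and M. Théra, A converse to the Eidelheit theorem in real Hilbert spaces, Bull. Sci. Math. 129 (2005), 381–397.

[5] E. Ernst, M. Théra and C. Zălinescu, Slice-continuous sets in reflexive Banach spaces: convex constrained optimization and strict convex separation, J. Funct. Anal. 223 (2005), 179–203.

[6] D. Gale and V. Klee, Continuous convex sets, Math. Scand. 7 (1959), 379–391.

[7] R.C. James, Bases and reflexivity of Banach spaces, Ann. of Math. 52 (1950), 518–527.

[8] G.J.O. Jameson, Convex series, Proc. Cambridge Philos. Soc. 72 (1972), 37–47.

[9] V. Klee, Maximal separation theorems for convex sets, Trans. Amer. Math. Soc. 134 (1968), 133–147.

[10] J.-P. Penot, Radiant and coradiant dualities, Pacific J. Optim. 6 (2010), 263–279.

[11] H.T. Phung, Separation of convex sets via barrier cones, arXiv:2003.11254 (2020).

[12] S. Suzuki, Optimality conditions for quasiconvex programming in terms of quasiconjugate functions, Minimax Theory Appl. 9 (2024), 407–420.

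[13] S. Suzuki, Quasiconjugate duality and optimality conditions for quasiconvex optimization, J. Global Optim. 92 (2025), 279–293.

[14] S. Suzuki and D. Kuroiwa, Necessary and sufficient constraint qualification for surrogate duality, J. Optim. Theory Appl. 152 (2012), 366–377.

[15] P.T. Thach, Diewert-Crouzeix conjugation for general quasiconvex duality and applications, J. Optim. Theory Appl. 86 (1995), 719–743.
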